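\documentclass[12pt]{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\eps}{\epsilon}
\newcommand{\av}{\mathit{asyvar}}

\begin{document}

\title{Minimax estimation of time-varying treatment effects dependent on partial treatment history using averaged inverse probability weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When an outcome depends only on the last $m$ of $K$ treatments, the effect of always versus never treating can be estimated with stabilized, restricted stabilized or partial stabilized inverse probability (IP) weights. Each choice has a weakness: (i) the variance of the first can grow exponentially in $K$, (ii) the variance of the second diverges as treatment switches become rare, and (iii) the consistency theorem of Seya, Taguri and Ishii for the third requires the early treatments to be unconfounded. We show that a particular average of restricted weights over all history lengths removes the three weaknesses together. The resulting estimator is unbiased under a strictly weaker assumption. If covariates change the probability of switching by a bounded factor, its weights are bounded uniformly in $K$ and in the switching rate. For bounded outcomes it is then exactly minimax among unbiased estimators at every sample size, and asymptotically minimax among all estimators, including those that rely on unconfounded early treatments. We also obtain a variance comparison without remainder terms, an exact minimax theorem for general assignment mechanisms, doubly robust inference with unrestricted $K$, and a finite-sample guarantee when $m$ is selected from the data.
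\end{abstract}

\section{Introduction}

Patients with a chronic disease are often followed over many visits, and most keep the same treatment from one visit to the next. In the hemodialysis study analyzed by Seya, Taguri and Ishii \cite{STI}, only 30 of 4640 patients changed treatment between the last two months. The outcome, meanwhile, may respond to recent treatment only. We study how precisely the effect of always versus never treating can be estimated in this situation. The available inverse probability (IP) weights leave two problems open.

The first problem is a choice between instability and a strong assumption. The stabilized weights (SW) of marginal structural models (MSMs) \cite{Robins} accumulate variability over the whole follow-up. The restricted stabilized weights (RSW) of history-restricted MSMs \cite{HRMSM} involve only the last $m$ time points, but they give enormous weight to the few patients who switch at the start of that window. Seya et al.\ introduced partial stabilized weights (PSW) to avoid both difficulties. Their consistency result \cite[Theorem 2]{STI} assumes that all earlier treatments are marginally independent of the potential outcomes. A lasting prognostic factor that influences early treatment will generally violate this assumption.

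The second problem is the lack of an efficiency guarantee. Theorem 3 of \cite{STI} relates the three asymptotic variances through covariance terms of unknown sign. It therefore does not order them, and it gives no lower bound for other estimators. It is also confined to known weights.

We address both problems by averaging RSW over all history lengths $m,\ldots,K$, with coefficients that decay at the rate at which patients switch. The weights being averaged can be arbitrarily large, but their average is bounded. Our main result, Theorem \ref{thm:main}, proves unbiasedness without the independence assumption and gives a matching minimax lower bound. The lower bound remains valid when that assumption is imposed, so dropping it costs nothing in worst-case variance.

Several ingredients come from earlier work. Algebraically, a discounted sum of products of importance ratios is the follow-on trace of emphatic temporal-difference learning \cite{SMW}. Hallak et al.\ \cite{Hallak} treat its decay rate as a trade-off between bias and variance. Their variance bound involves the largest inverse assignment probability, which diverges when switching is rare. Yu et al.\ \cite{Yu} bound traces by making the decay depend on the history. Our coefficients are nonrandom, which keeps the estimand fixed, and the boundedness comes from persistence of treatment. Hu and Wager \cite{HW} prove that a single window attains the minimax rate under mixing and a fixed overlap constant; we allow overlap to vanish and obtain the sharp constant. Efficiency at a fixed distribution under no-direct-effect and related restrictions is developed in \cite{Liu,Nabi}, and the influence of persistence on longitudinal estimators is examined by simulation in \cite{Gaiotti}. To our knowledge, none of these works gives a minimax result uniform in both the number of time points and the switching rate.

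Section \ref{sec:setup} fixes notation and Section \ref{sec:review} recalls the existing weights. Section \ref{sec:method} presents our estimators and their properties. Section \ref{sec:ex} gives examples in which the existing weights fail, and Section \ref{sec:end} discusses limitations. All proofs are in the appendices.

\section{Data structure and target parameter}
\label{sec:setup}

We use the notation of \cite{STI}. The sample consists of $n$ independent copies of
\[
(L(0),A(0),\ldots,L(K-1),A(K-1),Y),
\]
with covariates $L(k)$, treatments $A(k)\in\{0,1\}$ and a real outcome $Y$. An overbar denotes the history up to a time, an underbar the history from a time onward, and $a_j$ the vector of $j$ copies of $a\in\{0,1\}$. Put
\[
H(k)\coloneqq(\bar L(k),\bar A(k-1)),\qquad I_k^a\coloneqq I(A(k)=a),\qquad \pi_k^a\coloneqq\PP[A(k)=a\mid H(k)].
\]
Histories up to time $-1$ are empty, and $I_{-1}^a\coloneqq0$. For a history length $m\in\{1,\ldots,K\}$, let $s\coloneqq K-m$ and $S_a\coloneqq\{\underline A(s)=a_m\}$.

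The potential outcomes $Y^{\bar a}$ are square integrable. The effect of intervening at the last $j$ time points is
\[
\theta^{(j)}\coloneqq\E[Y^{\bar A(K-j-1),1_j}]-\E[Y^{\bar A(K-j-1),0_j}].
\]
The target is $\theta^{(K)}=\mu_1-\mu_0$, where $\mu_a\coloneqq\E[Y^{a_K}]$. Appendix A states the usual assumptions of \textbf{(A1)} consistency, \textbf{(A2)} sequential exchangeability and \textbf{(A3)} positivity. As in the theorems of \cite{STI}, the $\pi_k^a$ are treated as known, except in Section \ref{sec:dr}.

\section{Review of IP-weights for partial treatment history}
\label{sec:review}

\subsection{Three existing IP-weights}

With $f$ denoting probability mass functions, the weights compared in \cite{STI} are
\[
W_{sw}=\frac{f[\bar A]}{\prod_{k=0}^{K-1}\pi_k^{A(k)}},\qquad
W_{rsw}=\frac{f[\underline A(s)]}{\prod_{k=s}^{K-1}\pi_k^{A(k)}},\qquad
W_{psw}=\frac{f[\underline A(s)\mid\bar A(s-1)]}{\prod_{k=s}^{K-1}\pi_k^{A(k)}}.
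\]
For $w\in\{sw,rsw,psw\}$, the estimator is the weighted sample mean of $Y$ on $S_1$ minus that on $S_0$. Let $W_{a,w}\coloneqq I(S_a)W_w/\PP[S_a]$, which has mean one, and let $\mu_{a,w}\coloneqq\E[W_{a,w}Y]$. The estimator has limit $\theta_w=\mu_{1,w}-\mu_{0,w}$ and asymptotic variance
\begin{equation}\label{eq:av}
\av_w=\sum_{a=0}^1\E[W_{a,w}^2(Y-\mu_{a,w})^2].
\end{equation}

The MSM depends on partial treatment history of length $m$ if
\begin{equation}\label{eq:msm}
\E[Y^{\bar a}]\text{ is a function of }\underline a(s)\text{ alone}.
\end{equation}
Under (A1)--(A3) and (\ref{eq:msm}), $\theta_{sw}=\theta^{(K)}$. Theorem 2 of \cite{STI} transfers this to PSW under the following assumption, whose label we retain.

\medskip\noindent\textbf{(A7)} $Y^{\bar a}\perp\bar A(s-1)$ for every $\bar a$.\medskip

\noindent When all three weights identify $\mu_0$ and $\mu_1$, Theorem 3 of \cite{STI} states that
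\[
\av_w=\{1+\VV[W_w/W_{psw}]\}\,\av_{psw}+c_w,\qquad w\in\{sw,rsw\},
\]
where $c_w$ is a sum of covariances.

\subsection{The link between assumptions on treatment history}

Our identifying assumption is that intervening further back than $m$ time points does not change the effect. Some results use its individual-level version.

\medskip\noindent\textbf{(B1)} $\theta^{(j)}=\theta^{(K)}$ for $j=m,\ldots,K$.

\noindent\textbf{(B1)$'$} For $a\in\{0,1\}$, $Y^{\bar b}=Y^{a_K}$ whenever $\underline b(s)=a_m$.\medskip

\noindent The next lemma, proved in Appendix C.1, relates these to the assumptions above.

\begin{lemma}\label{lem:link}
(i) The MSM (\ref{eq:msm}) and (A7) together imply (B1). (ii) (B1)$'$ implies (B1) and (\ref{eq:msm}).
\end{lemma}

Proposition \ref{prop:one} below gives laws that satisfy (B1)$'$ and under which PSW is inconsistent. Hence (B1) is strictly weaker than (\ref{eq:msm}) with (A7). Theorem 4 of \cite{STI} derives (A7) from three graphical conditions, (A8)--(A10). Of these, (A9) alone gives (B1)$'$: it says that early treatments reach $Y$ only through the last $m$ treatments.

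\section{The proposed methodology}
\label{sec:method}

We first define the averaged weights and establish their optimality (Section \ref{sec:aw}), and compare them with existing weights law by law (Section \ref{sec:comp}). We then treat general assignment mechanisms (Section \ref{sec:gen}), estimated weights (Section \ref{sec:dr}) and unknown $m$ (Section \ref{sec:sel}).

\subsection{Averaged IP-weights and their minimax optimality}
\label{sec:aw}

Fix $\delta\in(0,1/2]$, $\eps_0=1$ and $\eps_1,\ldots,\eps_{K-1}\in(0,1]$. Our variance bounds use a quantitative form of positivity.

\medskip\noindent\textbf{(B2)} Almost surely, $\delta\le\pi_0^1\le1-\delta$ and
\[
\delta\eps_k\le\PP[A(k)\ne A(k-1)\mid H(k)]\le(1-\delta)\eps_k,\qquad k=1,\ldots,K-1.
\]

\noindent An equivalent statement is
\begin{equation}\label{eq:e}
\pi_k^a=(1-\eps_k)I_{k-1}^a+\eps_ke_k^a,\qquad e_k^a\in[\delta,1-\delta],\qquad e_k^0+e_k^1=1,
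\end{equation}
where $e_k^a$ is an arbitrary function of the entire history $H(k)$. Thus $\eps_k$ measures how often patients switch, and $\delta$ limits how strongly covariates influence switching. The case $\eps_k\equiv1$ is ordinary strict positivity. Switching probabilities between 1\% and 2\% correspond to $\eps_k=0.03$ and $\delta=1/3$. Note that (B2) implies (A3).

Define
\[
R_{t,k}^a\coloneqq\prod_{i=t}^k\frac{I_i^a}{\pi_i^a},\qquad
\omega_t\coloneqq\eps_t\prod_{i=t+1}^s(1-\eps_i)\quad(0\le t\le s).
\]
The $\omega_t$ sum to one, and $R_{t,K-1}^a$ is the normalized RSW for history length $K-t$. The \emph{averaged weights} (AW) and the AW estimator are
\[
W_a\coloneqq\sum_{t=0}^s\omega_tR_{t,K-1}^a,\qquad
\hat\theta_{aw}^{(m)}\coloneqq\frac1n\sum_{i=1}^n(W_{1,i}-W_{0,i})\Bigl(Y_i-\frac12\Bigr).
\]
The weights can be computed in one pass through the visits, by recursion (\ref{eq:Z}) of Appendix B. Finally, put
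\begin{gather*}
\rho\coloneqq\prod_{k=s+1}^{K-1}\{1-(1-\delta)\eps_k\},\qquad
\rho'\coloneqq\prod_{k=s+1}^{K-1}(1-\delta\eps_k),\\
M\coloneqq\frac1{\delta\rho},\qquad M'\coloneqq\frac1{(1-\delta)\rho'},\qquad
V_m\coloneqq\frac1{\delta(1-\delta)\rho}.
\end{gather*}
Both products have only $m-1$ factors. We can now state the main result, which is proved in Appendix C.2.

\begin{theorem}\label{thm:main}
For all $n\ge1$ and $1\le m\le K$, the following hold.
\begin{itemize}
\item[(i)] Under (A1)--(A3), $\E[\hat\theta_{aw}^{(m)}]=\sum_{t=0}^s\omega_t\theta^{(K-t)}$. If (B1) also holds, then $\hat\theta_{aw}^{(m)}$ is unbiased and consistent for $\theta^{(K)}$, whichever $\eps_k$ are used.
\item[(ii)] Under (B2), $M'I(S_a)\le W_a\le MI(S_a)$ almost surely, and $\E[W_0^2+W_1^2]\le V_m$.
\item[(iii)] Let $\mathcal P$ consist of the laws with outcomes in $[0,1]$ that satisfy (A1), (A2), (B1) and (B2). Let $\mathcal P_0\subset\mathcal P$ consist of those that also satisfy (B1)$'$ and (A7). Then
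\[
\frac{V_m}{4(\sqrt n+\sqrt{V_m})^2}
\le\inf_T\sup_{\mathcal P_0}\E[(T-\theta^{(K)})^2]
\le\sup_{\mathcal P}\E[(\hat\theta_{aw}^{(m)}-\theta^{(K)})^2]
\le\frac{V_m}{4n},
\]
where $T$ ranges over all estimators, which may use the true assignment probabilities. Moreover, every $T$ that is unbiased on $\mathcal P_0$ has maximal risk at least $V_m/(4n)$ there.
\end{itemize}
\end{theorem}

Statement (i) removes (A7) from the consistency result of \cite{STI}. Since $\rho\ge\delta^{m-1}$, the bounds in (ii) and (iii) hold uniformly over $K$ and over the switching rates. They even improve as switching becomes rarer, although the smallest assignment probability then tends to zero. For $m=1$, the risk $1/\{4n\delta(1-\delta)\}$ is the same as for a point treatment with propensity score in $[\delta,1-\delta]$.

The reason for (ii) is a cancellation. A patient who switches at time $t$ acquires an inverse probability of order $1/\eps_t$, but only through the window starting at $t$, whose coefficient $\omega_t$ contains the factor $\eps_t$. While the patient stays on treatment, the factors $1-\eps_k$ offset the further growth of the product.

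Unbounded covariates in a logistic assignment model are incompatible with (B2). For that case, Appendix C.2 also shows that $\E[W_a^2]\le M$ under (A3) and the weaker moment condition
\begin{equation}\label{eq:mom}
\E[1/\pi_k^a\mid H(k-1),A(k-1)]\le\{(1-\eps_k)I_{k-1}^a+\delta\eps_k\}^{-1},\qquad k=0,\ldots,K-1.
\end{equation}

\subsection{Variance comparison with existing IP-weights}
\label{sec:comp}

The existing estimators are differences of weighted means, so we compare them with the difference of the $W_1$- and $W_0$-weighted means. Its asymptotic variance $\av_{aw}$ is (\ref{eq:av}) with $W_{a,aw}\coloneqq W_a$. The outcome need not be bounded here. Appendix C.3 contains the proof.

\begin{theorem}\label{thm:comp}
Assume (A1), (A2), (B1)$'$ and (B2), and let $\kappa\coloneqq(M+M')^2/(4MM')$. Then
\[
\av_{aw}\le\kappa\min\{\av_{sw},\av_{rsw}\}.
\]
If (A7) holds as well, then $\av_{aw}\le\kappa\,\av_{psw}$.
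\end{theorem}

Unlike the terms $c_w$, the constant $\kappa$ is explicit, and it is bounded in terms of $m$ and $\delta$ alone. For $m=1$ it equals $1/\{4\delta(1-\delta)\}$, which is $9/8$ when $\delta=1/3$. In that case the AW variance exceeds that of an existing estimator by at most 12.5\%, while Section \ref{sec:ex} shows that the SW and RSW variances can exceed it by an unbounded factor.

\subsection{General treatment assignment mechanisms}
\label{sec:gen}

Switching rates may differ between initiation and discontinuation, or depend on the duration of treatment. To cover such cases, replace (B2) by
\begin{equation}\label{eq:J}
\pi_k^1\in J_k(\bar A(k-1)),\qquad k=0,\ldots,K-1,
\end{equation}
where the $J_k(\bar b(k-1))$ are arbitrary nonempty closed subintervals of $[0,1]$. Positivity is not required. Fix $a$, set $h_{K-1}(\bar b)\coloneqq I(\underline b(s)=a_m)$, and define backward in time
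\[
h_{k-1}(\bar b(k-1))\coloneqq\min_{x\in J_k(\bar b(k-1))}\bigl\{xh_k(\bar b(k-1),1)+(1-x)h_k(\bar b(k-1),0)\bigr\}.
\]
The number $p_a\coloneqq h_{-1}$ is the smallest probability of $S_a$ permitted by (\ref{eq:J}). Let
\[
W_a^J\coloneqq\prod_{k=0}^{K-1}\frac{h_k(\bar A(k))}{\pi_k^1h_k(\bar A(k-1),1)+\pi_k^0h_k(\bar A(k-1),0)},
\]
where a factor with zero denominator is set to one. This is a worst-case form of Doob's $h$-transform. Each factor rescales the odds of treatment, as in the incremental interventions of \cite{Kennedy}, but here the estimand does not change. The following theorem is proved in Appendix C.4.

\begin{theorem}\label{thm:gen}
Consider the laws that satisfy (A1), (A2), (B1)$'$ and (\ref{eq:J}), and under which the distribution $F$ of $Y^{a_K}$ belongs to a given set $\mathcal F$.
\begin{itemize}
\item[(i)] If $p_a>0$, then $0\le W_a^J\le I(S_a)/p_a$ and $\E[W_a^Jg(Y)]=\int g\,dF$ for every $F$-integrable $g$.
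\item[(ii)] Fix any $n$ and any nonnegative loss that is a function of $F$ and the decision. The minimax risk over randomized procedures equals the minimax risk over $\mathcal F$ in a trial where each of $n$ subjects independently reveals a draw from $F$ with probability $p_a$, and reveals nothing otherwise.
\end{itemize}
\end{theorem}

For a single regime, the observational study is therefore exactly as informative, in the minimax sense, as a trial that assigns this regime with probability $p_a$. This applies equally to means, quantiles and tests.

\subsection{Estimated IP-weights}
\label{sec:dr}

We return to (B2), with outcomes in $[0,1]$ and unknown $e_k^a$. We combine AW with the augmentation of \cite{BR} and with cross-fitting \cite{DML}. What needs proof is that errors do not accumulate over time and are not magnified by small switching probabilities.

Let $Q_K^a\coloneqq Y$ and $Q_k^a\coloneqq\E[Q_{k+1}^a\mid H(k),A(k)=a]$. With $\omega_t\coloneqq0$ for $t>s$, define
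\[
U_k^a\coloneqq\sum_{t=0}^k\omega_tR_{t,k}^a,\qquad
G_k^a\coloneqq\frac{U_{k-1}^a+\omega_k}{\pi_k^a},\qquad
\varphi^a\coloneqq W_aY-\sum_{k=0}^{K-1}G_k^a(I_k^a-\pi_k^a)Q_k^a,
\]
where $U_{-1}^a=0$, and let $\varphi\coloneqq\varphi^1-\varphi^0$. Given fitted functions $\hat e_k^1=1-\hat e_k^0\in[\delta,1-\delta]$ and $\hat Q_k^a\in[0,1]$ of $H(k)$, obtain $\hat\pi_k^a$ from (\ref{eq:e}) and let $\hat\varphi$ be the plug-in version of $\varphi$. Set
\begin{gather*}
d_k\coloneqq\prod_{i=k+1}^{K-1}\{1-(1-\delta)\eps_i\},\qquad \nu_k\coloneqq\eps_kd_k,\\
r_e^2\coloneqq\sum_{k=0}^{K-1}\nu_k\E[(\hat e_k^1-e_k^1)^2],\qquad
r_Q^2\coloneqq\max_a\sum_{k=0}^{K-1}\nu_k\E[(\hat Q_k^a-Q_k^a)^2],
\end{gather*}
where expectations hold the fitted functions fixed. Since $(1-\delta)\nu_k=d_k-d_{k-1}$, we have $\sum_k\nu_k\le2$. The errors are thus averaged over time points.

Split the sample into two halves and evaluate $\hat\varphi$ on each half with functions fitted on the other. Let $\hat\theta_{dr}$ and $\hat\sigma^2$ be the sample mean and variance of the $n$ values. See Appendix C.5 for the proof of the next result.

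\begin{theorem}\label{thm:dr}
For laws in $\mathcal P$, the following hold, with $C$ an absolute constant.
\begin{itemize}
\item[(i)] $|\E[\hat\varphi]-\theta^{(K)}|\le2Mr_er_Q$ and $\|\hat\varphi-\varphi\|_2\le CM(\sqrt{r_e}+r_Q)$.
\item[(ii)] Let the law, $K$, $m$ and the $\eps_k$ depend on $n$, with $M$ bounded and $\VV[\varphi]$ bounded away from zero. If $r_e+r_Q=o_p(1)$ and $r_er_Q=o_p(n^{-1/2})$ for both halves, then
\[
\sqrt n(\hat\theta_{dr}-\theta^{(K)})/\hat\sigma\xrightarrow{d}N(0,1).
\]
\item[(iii)] Under (B1)$'$, $\VV[\varphi]\le n\VV[\hat\theta_{aw}^{(m)}]\le V_m/4$.
\end{itemize}
\end{theorem}

There is no restriction on how fast $K$ grows or the $\eps_k$ vanish. One might fear that rare switching makes the condition on $r_e$ unattainable. The following version of the standard least-squares bound, proved in Appendix C.6, shows otherwise.

\begin{lemma}\label{lem:fit}
Under (B2), let $\mathcal E$ be a finite set of candidate sequences with values in $[\delta,1-\delta]$ that contains $(e_k^1)_k$. Choose $(\hat e_k^1)_k\in\mathcal E$ to minimize $\sum_{i=1}^n\sum_k(d_k/\eps_k)\{A_i(k)-\hat\pi_{k,i}^1\}^2$. Then
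\[
\PP[r_e^2>64(\log|\mathcal E|+x)/n]\le e^{-x}\qquad\text{for all }x>0.
\]
\end{lemma}

\subsection{Selecting partial treatment history}
\label{sec:sel}

Let $m^\circ$ be the smallest $m$ for which (B1) holds; it exists because (B1) is trivial for $m=K$. We select it by Lepski's method \cite{Lepski}, which was applied to truncated importance weights in \cite{Su,HW}. For $\alpha\in(0,1)$, put
\[
x_m\coloneqq\log\frac{2m(m+1)}\alpha,\qquad
\tau_m\coloneqq\sqrt{\frac{V_mx_m}{2n}}+\frac{V_mx_m}{3n},\qquad
\mathcal I_m\coloneqq[\hat\theta_{aw}^{(m)}-\tau_m,\hat\theta_{aw}^{(m)}+\tau_m].
\]
Let $\check m$ be the smallest $m$ such that $\bigcap_{j=m}^K\mathcal I_j$ is nonempty, and let $\check\theta$ be the midpoint of that intersection. Appendix C.7 establishes the following guarantee.

\begin{theorem}\label{thm:sel}
Assume (A1), (A2), (B2) and outcomes in $[0,1]$.
\begin{itemize}
\item[(i)] For all $n$ and $K$, $\PP[\check m\le m^\circ\text{ and }|\check\theta-\theta^{(K)}|\le2\tau_{m^\circ}]\ge1-\alpha$.
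\item[(ii)] For each fixed law, $\PP[\check m<m^\circ]\to0$ as $n\to\infty$.
\end{itemize}
\end{theorem}

Theorem 1 of \cite{STI} controls overselection asymptotically, relative to the first $m$ at which the SW and RSW limits agree. Connecting that $m$ with $\theta^{(K)}$ requires their non-cancellation assumption (A4). Theorem \ref{thm:sel} needs no such assumption. Its first statement holds in finite samples and bounds the error after selection, even when the selected history is too short.

\section{Analytical examples}
\label{sec:ex}

In the two examples below, $m=1$, the outcome is binary, $\theta^{(K)}=0$, and (A1)--(A3) and (B1)$'$ hold. Both are verified in Appendix C.8. The first defeats the three existing weights at once.

\begin{proposition}\label{prop:one}
Let $K\ge3$ and $0<\eta\le1/3$. Let $A(0)$ and $\xi$ be independent fair coins, let $L(1)=\xi$ be the only covariate, and let $Y^{\bar a}=\xi$. For $k\ge1$, let the switching probability be $\eta$ if $A(k-1)=\xi$ and $2\eta$ otherwise. Then (B2) holds with $\delta=1/3$ and $\eps_k=3\eta$ for $k\ge1$, and $\av_{aw}\le9/8$, whereas
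\[
\av_{sw}\ge\frac{(1+\eta/2)^{K-1}}4,\qquad
\av_{rsw}\ge\frac1{8\eta},\qquad
\theta_{psw}\ge\frac{1-(1-3\eta)^{K-2}}3-4\eta.
\]
\end{proposition}

With $\eta=K^{-1/2}$ and $K\to\infty$, the SW and RSW variances diverge and the PSW bias is at least $1/3-o(1)$. Conditioning on $L(0)$, as suggested in \cite{STI}, does not help because $L(0)$ is constant. Nor does a preliminary test that reverts to SW or RSW avoid their variances.

The second example shows that PSW can be far from minimax even when it is consistent.

\begin{proposition}\label{prop:two}
Let $K=2$. Let $A(0)\sim\mathrm{Bernoulli}(\delta)$ and two fair coins $L(1)$ and $\xi$ be independent, and let $Y^{\bar a}=\xi$. Let $\pi_1^1=1-\delta$ if $A(0)=L(1)=1$ and $\pi_1^1=\delta$ otherwise. Then (A7) holds, (B2) holds with $\eps_1=1$, and
\[
\av_{aw}=\av_{rsw}=\frac1{4\delta(1-\delta)},\qquad \av_{psw}\ge\frac1{72\delta^2}.
\]
\end{proposition}

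Thus the remainder $c_{rsw}$ can reverse the ordering anticipated in \cite{STI}, by an arbitrarily large factor.

\section{Concluding remarks}
\label{sec:end}

Averaging restricted weights over history lengths achieves the purpose for which PSW was designed: stable estimation with many time points and strongly associated treatments. It does so without assuming that early treatments are unconfounded, and its worst-case variance cannot be improved.

Some limitations remain. Our optimality is minimax optimality. At an individual law another estimator may do better, and we do not claim that $\hat\theta_{dr}$ attains the semiparametric efficiency bound. The variance bounds require (B2) or (\ref{eq:mom}) for the chosen $\eps_k$, although a poor choice causes no bias when the assignment probabilities are known. Without (A7), the MSM (\ref{eq:msm}) need not imply (B1); in that case $m^\circ$ may exceed the history length of the MSM. Finally, the error bound of Theorem \ref{thm:sel} involves the unknown $m^\circ$ and is not a post-selection confidence interval. Data-driven choice of the $\eps_k$ and numerical evaluation are left for future work.

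\begin{thebibliography}{99}
\bibitem{STI} Seya N, Taguri M, Ishii T. Estimation of time-varying treatment effects using marginal structural models dependent on partial treatment history. arXiv:2412.08042; 2024.
\bibitem{Robins} Robins JM. Marginal structural models versus structural nested models as tools for causal inference. In: Statistical Models in Epidemiology, the Environment, and Clinical Trials. Springer; 2000. p. 95--133.
\bibitem{HRMSM} Neugebauer R, van der Laan MJ, Joffe MM, Tager IB. Causal inference in longitudinal studies with history-restricted marginal structural models. Electron J Stat. 2007;1:119--154.
\bibitem{SMW} Sutton RS, Mahmood AR, White M. An emphatic approach to the problem of off-policy temporal-difference learning. J Mach Learn Res. 2016;17. arXiv:1503.04269.
\bibitem{Hallak} Hallak A, Tamar A, Munos R, Mannor S. Generalized emphatic temporal difference learning: bias-variance analysis. In: Proc. AAAI; 2016. arXiv:1509.05172.
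\bibitem{Yu} Yu H, Mahmood AR, Sutton RS. On generalized Bellman equations and temporal-difference learning. J Mach Learn Res. 2018;19. arXiv:1704.04463.
\bibitem{HW} Hu Y, Wager S. Off-policy evaluation in partially observed Markov decision processes under sequential ignorability. Ann Stat. 2023;51:1561--1585.
\bibitem{Liu} Liu L, Shahn Z, Robins JM, Rotnitzky A. Efficient estimation of optimal regimes under a no direct effect assumption. J Am Stat Assoc. 2021;116:224--239.
\bibitem{Nabi} Nabi R, Guo A, Liu L. Toward a semiparametric efficiency theory under equality constraints in nested Markov models. arXiv:2608.24602; 2026.
\bibitem{Gaiotti} Gaiotti S, Poletto S, Longato E, Tavazzi E, Vettoretti M. Treatment persistence drives estimator performance in longitudinal causal inference based on observational data: a simulation study. arXiv:2609.04940; 2026.
\bibitem{Kennedy} Kennedy EH. Nonparametric causal effects based on incremental propensity score interventions. J Am Stat Assoc. 2019;114:645--656.
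\bibitem{BR} Bang H, Robins JM. Doubly robust estimation in missing data and causal inference models. Biometrics. 2005;61:962--973.
\bibitem{DML} Chernozhukov V, Chetverikov D, Demirer M, Duflo E, Hansen C, Newey W, Robins J. Double/debiased machine learning for treatment and structural parameters. Econom J. 2018;21:C1--C68.
\bibitem{Lepski} Lepski OV. On a problem of adaptive estimation in Gaussian white noise. Theory Probab Appl. 1991;35:454--466.
\bibitem{Su} Su Y, Srinath P, Krishnamurthy A. Adaptive estimator selection for off-policy evaluation. In: Proc. ICML; 2020.
\bibitem{HL} Hodges JL, Lehmann EL. Some problems in minimax point estimation. Ann Math Stat. 1950;21:182--197.
\bibitem{Burk} Burkholder DL. Martingale transforms. Ann Math Stat. 1966;37:1494--1504.
\bibitem{BLM} Boucheron S, Lugosi G, Massart P. Concentration Inequalities. Oxford University Press; 2013.
\end{thebibliography}

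\appendix

\section{Identifiability assumptions}

\begin{itemize}
\item[\textbf{(A1)}] $Y=Y^{\bar a}$ on the event $\{\bar A=\bar a\}$, for every $\bar a\in\{0,1\}^K$.
\item[\textbf{(A2)}] $Y^{\bar a}\perp A(k)\mid H(k)$, for every $\bar a$ and $k$.
\item[\textbf{(A3)}] $\pi_k^a>0$ almost surely, for every $a$ and $k$.
\end{itemize}

\section{Preparation of proofs}

\subsection{The weighting identity}

Assume (A1)--(A3), and fix $t$ and $\underline b(t)$. For any $\bar a$, the variable $I_k^{b(k)}/\pi_k^{b(k)}$ has conditional mean one given $(H(k),Y^{\bar a})$. On each event $\{\bar A(t-1)=\bar b(t-1)\}$, use (A1) to replace $Y$ by $Y^{\bar b}$ on the left side below, and then remove the factors in the order $k=K-1,\ldots,t$. This gives
\begin{equation}\label{eq:ipw}
\E\Bigl[g(Y)\prod_{k=t}^{K-1}\frac{I_k^{b(k)}}{\pi_k^{b(k)}}\Bigm|H(t)\Bigr]
=\E[g(Y^{\bar A(t-1),\underline b(t)})\mid H(t)]
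\end{equation}
whenever the $g(Y^{\bar a})$ are integrable. In particular, $\E[R_{t,K-1}^a]=1$ and $\E[W_a]=1$.

\subsection{A recursion for the averaged weights}

Fix $a$ and drop it from the notation. Let $Z_{-1}\coloneqq0$ and
\begin{equation}\label{eq:Z}
Z_k\coloneqq I_kX_k,\qquad
X_k\coloneqq\begin{cases}\{(1-\eps_k)Z_{k-1}+\eps_k\}/\pi_k,&k\le s,\\ Z_{k-1}/\pi_k,&k>s.\end{cases}
\end{equation}
By induction, $Z_k=\sum_{t\le k}\eps_t\{\prod_{i=t+1}^k(1-\eps_i)\}R_{t,k}$ for $k\le s$. Hence $Z_{K-1}=W_a$.

\section{Proofs}

\subsection{Proof of Lemma \ref{lem:link}}

\begin{proof}
Let $j\ge m$, so that $\bar A(K-j-1)$ is a subvector of $\bar A(s-1)$. By (A7) and (\ref{eq:msm}),
\[
\E[Y^{\bar A(K-j-1),a_j}]=\sum_{\bar b\in\{0,1\}^{K-j}}\PP[\bar A(K-j-1)=\bar b]\,\E[Y^{\bar b,a_j}]=\mu_a.
\]
This proves (i), and it uses (\ref{eq:msm}) only for regimes ending in $0_m$ or $1_m$. These are the only regimes that enter any of the estimators, and (\ref{eq:msm}) is understood throughout as a restriction on them. Under (B1)$'$, $Y^{\bar b,a_j}=Y^{a_K}$ for every $\bar b$, which gives (ii).
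\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
(i) By (\ref{eq:ipw}), $\E[(R_{t,K-1}^1-R_{t,K-1}^0)(Y-1/2)]=\theta^{(K-t)}$. Average over $t\le s$ with coefficients $\omega_t$. Consistency follows from the law of large numbers.

(ii) We have $X_0=1/e_0$. For $1\le k\le s$, (\ref{eq:Z}) can be written as
\[
X_k=\frac{(1-\eps_k)I_{k-1}}{\pi_k}\,X_{k-1}+\frac{\eps_ke_k}{\pi_k}\,\frac1{e_k}.
\]
By (\ref{eq:e}), the two coefficients are nonnegative and sum to one. Induction gives
\begin{equation}\label{eq:X}
1/(1-\delta)\le X_k\le1/\delta\qquad(0\le k\le s).
\end{equation}
Convexity of the square also gives
\[
\E[Z_k^2\mid H(k)]=\pi_kX_k^2\le(1-\eps_k)Z_{k-1}^2+\eps_k/e_k,
\]
so that $\E[Z_s^2]\le\sum_{t\le s}\omega_t\E[1/e_t]$.

For $k>s$, $Z_{k-1}\ne0$ implies $I_{k-1}=1$, and hence $1-(1-\delta)\eps_k\le\pi_k\le1-\delta\eps_k$. Together with (\ref{eq:X}), this proves the two bounds on $W_a$. It also gives
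\[
\E[Z_k^2]=\E[Z_{k-1}^2/\pi_k]\le\E[Z_{k-1}^2]/\{1-(1-\delta)\eps_k\}.
\]
Summing over the two values of $a$,
\[
\E[W_0^2+W_1^2]\le\frac1\rho\sum_{t=0}^s\omega_t\,\E\Bigl[\frac1{e_t^1(1-e_t^1)}\Bigr]\le V_m.
\]

Under (\ref{eq:mom}) in place of (B2), condition on $(H(k-1),A(k-1))$. For $k\le s$, the same convexity argument with $\delta$ in place of $e_k$ yields
\[
\E[Z_k^2]\le\E\Bigl[\frac{\{(1-\eps_k)Z_{k-1}+\eps_k\}^2}{(1-\eps_k)I_{k-1}+\delta\eps_k}\Bigr]\le(1-\eps_k)\E[Z_{k-1}^2]+\eps_k/\delta.
\]
Thus $\E[Z_s^2]\le1/\delta$. The second-moment bound for $k>s$ is unchanged, so $\E[W_a^2]\le M$.

(iii) Since $W_0W_1=0$ and $(Y-1/2)^2\le1/4$, statements (i) and (ii) give the last inequality. The middle one holds because $\mathcal P_0\subset\mathcal P$.

For the lower bounds, consider the following submodel without covariates. Take $e_k^1=\delta$ for $k\le s$. For $k>s$, let the switching probability be $(1-\delta)\eps_k$ from either state. Then $\PP[A(s)=1]=\delta$, so the probabilities $q_a\coloneqq\PP[S_a]$ satisfy
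\[
q_1=\delta\rho,\qquad q_0=(1-\delta)\rho,\qquad 1/q_0+1/q_1=V_m.
\]
Let $\xi_a\sim\mathrm{Bernoulli}(\mu_a)$ be independent of each other and of $\bar A$. Put $Y^{\bar b}=\xi_a$ if $\underline b(s)=a_m$, and $Y^{\bar b}=0$ if $\underline b(s)$ is not constant. These laws belong to $\mathcal P_0$ and share the same assignment probabilities.

Following \cite{HL}, give the $\mu_a$ independent $\mathrm{Beta}(c_a/2,c_a/2)$ priors with $c_a=\sqrt{nq_a}$. They remain independent a posteriori. Given the number $N_a$ of subjects in $S_a$, the expected posterior variance of $\mu_a$ is
\[
\frac{c_a}{4(c_a+1)(c_a+N_a)}.
\]
This is convex in $N_a$, and $\E[N_a]=c_a^2$. By Jensen's inequality, the Bayes risk for $\mu_1-\mu_0$ is at least
\[
\sum_a\frac1{4(1+c_a)^2}=\sum_a\frac{1/q_a}{4(\sqrt n+q_a^{-1/2})^2}\ge\frac{V_m}{4(\sqrt n+\sqrt{V_m})^2}.
\]
Finally, the Fisher information at $\mu_0=\mu_1=1/2$ is $\mathrm{diag}(4nq_0,4nq_1)$. By the Cram\'er--Rao inequality, every unbiased estimator of $\mu_1-\mu_0$ has variance at least $V_m/(4n)$ at that point.
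\end{proof}

\subsection{Proof of Theorem \ref{thm:comp}}

\begin{proof}
Fix $a$. The normalized existing weights are
\begin{gather*}
W_{a,rsw}=R_{s,K-1}^a,\qquad
W_{a,psw}=\frac{\PP[S_a\mid\bar A(s-1)]}{\PP[S_a]}R_{s,K-1}^a,\\
W_{a,sw}=\sum_{\bar b}\PP[\bar A=\bar b\mid S_a]\prod_{k=0}^{K-1}\frac{I_k^{b(k)}}{\pi_k^{b(k)}}.
\end{gather*}
By (\ref{eq:ipw}) and (B1)$'$, $\E[W_{a,w}g(Y)]=\E[g(Y^{a_K})]$ for $w\in\{aw,sw,rsw\}$. Under (A7) this also holds for $w=psw$, because the leading ratio has mean one and is independent of $Y^{a_K}$. In all these cases $\mu_{a,w}=\mu_a$. Writing $D\coloneqq I(S_a)(Y-\mu_a)^2$, we also have
\[
\E[W_aD]=\E[W_{a,w}D]=v\coloneqq\VV[Y^{a_K}].
\]

We now use the usual argument for the Kantorovich inequality. By Theorem \ref{thm:main}(ii), $(M-W_a)(W_a-M')D\ge0$, so
\[
\E[W_a^2D]+MM'\E[D]\le(M+M')v.
\]
The arithmetic--geometric mean inequality and then the Cauchy--Schwarz inequality give
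\[
\E[W_a^2D]\,\E[D]\le\kappa v^2\le\kappa\,\E[W_{a,w}^2D]\,\E[D].
\]
Hence $\E[W_a^2D]\le\kappa\E[W_{a,w}^2D]$, which is trivial if $\E[D]=0$. Summing over $a$ completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:gen}}

\begin{proof}
(i) Let $\Lambda_k$ be the product of the factors of $W_a^J$ up to time $k$, with $\Lambda_{-1}=1$. We claim that $\Lambda_k\le h_k(\bar A(k))/p_a$, which is true for $k=-1$. By (\ref{eq:J}), the $k$th denominator is at least $h_{k-1}(\bar A(k-1))$. If it is positive, the claim passes from $k-1$ to $k$. If it is zero, then $h_{k-1}(\bar A(k-1))=0$, so $\Lambda_k=\Lambda_{k-1}=0$. At $k=K-1$ we obtain $W_a^J\le I(S_a)/p_a$.

By (A2), the $k$th factor has conditional mean one given $(H(k),Y^{a_K})$. Hence $\E[W_a^J\mid Y^{a_K}]=1$. Since $W_a^J$ vanishes outside $S_a$ and $Y=Y^{a_K}$ on $S_a$, the identity follows.

(ii) Suppose $p_a>0$. Retain each subject independently with probability $p_aW_a^J\le1$, and record only the retained outcomes. By (i),
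\[
\PP[\text{retained},\,Y\in B]=p_aF(B)
\]
for every Borel set $B$. Under every law in the model, these records have exactly the distribution of the trial. If $p_a=0$, the same is achieved by retaining nobody. The minimax risk is therefore at most that of the trial.

Conversely, take no covariates and let each $\pi_k^1$ be a minimizer in the definition of $h_{k-1}$. Backward induction gives $\PP[S_a\mid\bar A(k)]=h_k(\bar A(k))$, so $\PP[S_a]=p_a$. Let $Y^{\bar b}=\xi I(\underline b(s)=a_m)$, with $\xi\sim F$ independent of $\bar A$. This law is in the model for each $F\in\mathcal F$. Its data can be simulated from the trial without knowing $F$. For a subject who reveals an outcome, keep it and draw $\bar A$ conditionally on $S_a$. For any other subject, set $Y=0$ and draw $\bar A$ conditionally on the complement. Every procedure for the model thus yields one for the trial with no larger maximal risk.
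\end{proof}

\subsection{Proof of Theorem \ref{thm:dr}}

\begin{proof}
We first record three facts for a fixed $a$, which we suppress where possible. For $k\le s$, $G_k=X_k\prod_{i=k+1}^s(1-\eps_i)$, and the product is at most $d_k/\rho$. For $k>s$, $G_k=I_{k-1}G_{k-1}/\pi_k\le G_{k-1}d_k/d_{k-1}$. By (\ref{eq:X}),
\begin{equation}\label{eq:G}
0\le G_k\le Md_k.
\end{equation}
Next, $U_k=I_kG_k$, so $G_k(I_k-\pi_k)=U_k-U_{k-1}-\omega_k$. Summing this identity, first alone and then multiplied by $Q_k$, gives
\begin{align}
\sum_kG_k(I_k-\pi_k)&=W_a-1,\label{eq:tel}\\
\varphi^a&=\sum_{t\le s}\omega_tQ_t+\sum_kU_k(Q_{k+1}-Q_k).\label{eq:parts}
\end{align}
These facts are pathwise, so they also hold with fitted functions. Note also that $\pi_k(1-\pi_k)\le\eps_k$.

(i) The augmentation terms in $\varphi$ have mean zero, so $\E[\varphi]=\theta^{(K)}$. Let $\Delta_k\coloneqq\hat Q_k-Q_k$ and $D_k\coloneqq\hat U_k-U_k$. Replacing first $\pi$ and then $Q$ by its fitted version gives $\hat\varphi^a-\varphi^a=T_1-T_2+T_3$, where
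\[
T_1=\sum_kD_k(Q_{k+1}-Q_k),\quad
T_2=\sum_k\hat G_k(I_k-\pi_k)\Delta_k,\quad
T_3=\sum_k\hat G_k(\hat\pi_k-\pi_k)\Delta_k.
\]
Since $D_k$ is $I_k$ times a function of $H(k)$, $\E[T_1]=0$. Also $\E[T_2]=0$. By (\ref{eq:G}), $\hat G_k|\hat\pi_k-\pi_k|\le M\nu_k|\hat e_k-e_k|$, so $\E|T_3|\le Mr_er_Q$ by the Cauchy--Schwarz inequality. Adding the two arms proves the bias bound.

For the $L^2$ bound, let $B\coloneqq\sum_k\hat G_k|\hat\pi_k-\pi_k|$. Because $\sum_k\nu_k\le2$,
\[
\|T_3\|_2\le\|B\|_2\le\sqrt2Mr_e.
\]
The summands of $T_2$ are martingale differences, so
\[
\|T_2\|_2^2\le M^2\sum_kd_k^2\eps_k\E[\Delta_k^2]\le M^2r_Q^2.
\]
To bound $T_1$, observe that
\[
D_k=\frac{I_k}{\pi_k}\{D_{k-1}-\hat G_k(\hat\pi_k-\pi_k)\},\qquad D_{-1}=0.
\]
Taking absolute values and expectations, and iterating, gives $\E|D_{K-1}|\le\E[B]$. Since $|D_{K-1}|\le M$, we obtain $\|D_{K-1}\|_2^2\le\sqrt2M^2r_e$. Let $\zeta_k\coloneqq(\hat G_k-G_k)(I_k-\pi_k)$. The definition of $\varphi^a$ and (\ref{eq:tel}) give
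\[
T_1=D_{K-1}Y-\sum_k\zeta_kQ_k+\sum_k\hat G_k(\hat\pi_k-\pi_k)Q_k,\qquad
\sum_k\zeta_k=D_{K-1}+\sum_k\hat G_k(\hat\pi_k-\pi_k).
\]
Both $(\zeta_k)$ and $(\zeta_kQ_k)$ are martingale difference sequences, and $|Q_k|\le1$. Hence $\|\sum_k\zeta_kQ_k\|_2\le\|\sum_k\zeta_k\|_2$, and so $\|T_1\|_2\le2\|D_{K-1}\|_2+2\|B\|_2$. Since $r_e\le\sqrt2$, these estimates prove (i).

(ii) By (i) and Chebyshev's inequality, applied to each half conditionally on the other,
\[
\sqrt n(\hat\theta_{dr}-\theta^{(K)})=\frac1{\sqrt n}\sum_{i=1}^n(\varphi_i-\theta^{(K)})+o_p(1).
\]
Conditional use of Markov's inequality likewise gives $n^{-1}\sum_i(\hat\varphi_i-\varphi_i)^2=o_p(1)$.

Burkholder's inequality \cite{Burk} states that multiplying martingale differences by predictable variables bounded by one increases the $L^4$ norm of their sum by at most an absolute constant factor. Apply it to (\ref{eq:tel}) with multipliers $Q_k$. As $|W_a-1|\le M$, the norm $\|\varphi\|_4$ is at most an absolute constant times $M$. Lyapunov's central limit theorem for triangular arrays therefore applies. The same moment bound gives $\hat\sigma^2-\VV[\varphi]=o_p(1)$, and Slutsky's theorem proves (ii).

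(iii) Let $\psi\coloneqq(W_1-W_0)(Y-1/2)$. By (\ref{eq:tel}), $\psi-\varphi$ is a sum of terms $b_k(H(k))\{A(k)-\pi_k^1\}$ with bounded $b_k$. Such a term is orthogonal to every variable whose conditional mean given $(H(k),A(k))$ is a function of $H(k)$. We check that each summand in (\ref{eq:parts}) has this property.

The variable $U_j(Q_{j+1}-Q_j)$ is a function of $H(k)$ if $j<k$, and has conditional mean zero if $j\ge k$. For $t\le s$, backward induction, (\ref{eq:ipw}) and (B1)$'$ give
\[
Q_t=\E[R_{t,K-1}Y\mid H(t)]=\E[Y^{a_K}\mid H(t)].
\]
This is a function of $H(k)$ if $t\le k$. If $t>k$, its conditional mean is $\E[Y^{a_K}\mid H(k)]$ by (A2). Hence $\VV[\psi]=\VV[\varphi]+\VV[\psi-\varphi]$, and Theorem \ref{thm:main} gives $\VV[\psi]\le V_m/4$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:fit}}

\begin{proof}
Fix a candidate and let $\Delta_k$ be its difference from $e_k^1$. Its excess loss for one subject is $\ell=D-2N$, where
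\[
D\coloneqq\sum_k\nu_k\Delta_k^2\le2,\qquad N\coloneqq\sum_kd_k\Delta_k\{A(k)-\pi_k^1\}.
\]
Since $e^u\le1+u+u^2$ for $|u|\le1$ and $\pi_k^1\pi_k^0\le\eps_k$,
\[
\E\bigl[\exp(d_k\Delta_k\{A(k)-\pi_k^1\}/4)\mid H(k)\bigr]\le\exp(\nu_k\Delta_k^2/16).
\]
Iterating gives $\E[e^{N/4-D/16}]\le1$. By the Cauchy--Schwarz inequality and $e^{-u}\le1-u/2$ on $[0,1]$,
\[
\E[e^{-\ell/16}]\le\E[e^{N/4-D/16}]^{1/2}\,\E[e^{-D/16}]^{1/2}\le e^{-\E[D]/64}.
\]
The candidate can be chosen only if $\sum_i\ell_i\le0$, an event of probability at most $e^{-n\E[D]/64}$. Its value of $r_e^2$ is $\E[D]$, so a union bound finishes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sel}}

\begin{proof}
(i) Let $\vartheta_m\coloneqq\E[\hat\theta_{aw}^{(m)}]\in[-1,1]$. Bernstein's inequality \cite{BLM} states that an average of $n$ independent centered variables, bounded in absolute value by $b$ and with variances at most $v$, exceeds $\sqrt{2vx/n}+bx/(3n)$ in absolute value with probability at most $2e^{-x}$. By Theorem \ref{thm:main}(ii) we may take $v=V_m/4$ and $b=V_m$, since $M/2+1\le M\le V_m$. Hence $\vartheta_m\in\mathcal I_m$ for all $m$, except on an event of probability at most $\sum_m\alpha/\{m(m+1)\}\le\alpha$.

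By Theorem \ref{thm:main}(i), $\vartheta_j=\theta^{(K)}$ for $j\ge m^\circ$. Outside the exceptional event, $\theta^{(K)}\in\bigcap_{j\ge m^\circ}\mathcal I_j$, so $\check m\le m^\circ$. Then both $\check\theta$ and $\theta^{(K)}$ lie in $\mathcal I_{m^\circ}$, whose length is $2\tau_{m^\circ}$.

(ii) Suppose $m^\circ>1$ and put $m=m^\circ-1$. Minimality of $m^\circ$ gives $\theta^{(m)}\ne\theta^{(K)}$. By Theorem \ref{thm:main}(i),
\[
\vartheta_m-\vartheta_{m^\circ}=\eps_{K-m}(\theta^{(m)}-\theta^{(K)})\ne0.
\]
By the law of large numbers, $\mathcal I_m$ and $\mathcal I_{m^\circ}$ are disjoint with probability tending to one. On that event, $\check m\ge m^\circ$.
\end{proof}

\subsection{Proofs of Propositions \ref{prop:one} and \ref{prop:two}}

\begin{proof}[Proof of Proposition \ref{prop:one}]
By symmetry, $\PP[S_a]=1/2$. For $w\in\{aw,sw,rsw\}$ we have $\mu_{a,w}=1/2$ and $(Y-\mu_{a,w})^2=1/4$. Thus
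\[
\av_{aw}\le\frac{V_1}4=\frac98,\qquad
\av_{rsw}=\frac14\E\Bigl[\frac1{\pi_{K-1}^0}+\frac1{\pi_{K-1}^1}\Bigr]\ge\frac1{8\eta}.
\]

Let $f_u$ be the mass function of $\bar A$ given $\xi=u$. Then $W_{sw}=\{f_0(\bar A)+f_1(\bar A)\}/\{2f_\xi(\bar A)\}$, so
\[
\av_{sw}=\E[W_{sw}^2]\ge\frac18\sum_{u=0}^1\sum_{\bar b}\frac{f_{1-u}(\bar b)^2}{f_u(\bar b)}.
\]
Sum over $b(K-1),\ldots,b(1)$ in this order. Each step contributes a factor $1+\eta^2/\{x(1-x)\}$ with $x\in\{\eta,2\eta\}$, which is at least $1+\eta/2$. This proves the bound for SW.

Finally, let $g\coloneqq\PP[A(K-1)=1\mid\bar A(K-2)]$, which has mean $1/2$. By (\ref{eq:ipw}),
\[
\theta_{psw}=2\E[g\xi]-2\E[(1-g)\xi]=4\E[g(\xi-1/2)].
\]
Since $|g-A(K-2)|\le2\eta$,
\[
\theta_{psw}\ge4\E[A(K-2)(\xi-1/2)]-4\eta=2z_{K-2}-1-4\eta,
\]
where $z_k\coloneqq\PP[A(k)=\xi]$. From $z_0=1/2$ and $z_k=(1-3\eta)z_{k-1}+2\eta$ we obtain $z_k=2/3-(1-3\eta)^k/6$, which gives the bound for PSW.
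\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:two}]
The outcome is independent of treatments and covariates, so (A7) holds and $(Y-\mu_{a,w})^2=1/4$ for every $w$. Since $\eps_1=1$, AW and RSW coincide, and their variance is $\E[1/\pi_1^0+1/\pi_1^1]/4=1/\{4\delta(1-\delta)\}$. Next, $\PP[S_1]=\delta(1-\delta)+\delta/2\le3\delta/2$. The event $\{A(0)=1,L(1)=0,A(1)=1\}$ has probability $\delta^2/2$, and on it $W_{psw}=1/(2\delta)$. Therefore
\[
\av_{psw}\ge\frac14\cdot\frac{\delta^2}2\cdot\frac1{4\delta^2}\cdot\frac4{9\delta^2}=\frac1{72\delta^2}.\qedhere
\]
\end{proof}

\end{document}
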